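# Refined Solutions and Sharp Time Regularity of Time Inhomogeneous Stopping Games via Dirichlet Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the zero-sum stopping game (Dynkin game) and the optimal stopping problem for a time dependent Dirichlet form with domain $F\subset H=L^2$. The value function is shown to have a square integrable time derivative if the rewards lie in $H^1(\mathbb R;H)\cap H^{1/2}(\mathbb R;F)$ and the forms are Hölder continuous in time of order greater than $1/2$. The two rewards may touch, and neither a separability condition nor a bound on penalized problems is assumed. Examples show that the exponents are optimal, even for a time derivative with values in $F'$. Under absolute continuity, the value, a saddle point and a variational characterization are obtained at every starting point, without these time regularity assumptions.

## 1 Introduction

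Let $Z_t=(s+t,X_{s+t})$ be the space-time process of a time inhomogeneous Markov process started at $z=(s,x)$. Given a discount rate $\alpha>0$, a holding cost $f$ and rewards $g\le h$, the return of the stopping game is
$$
J_z(\tau,\sigma)=E_z\Big[\int_0^{\tau\wedge\sigma}e^{-\alpha t}f(Z_t)\,dt+e^{-\alpha\sigma}g(Z_\sigma)1_{\sigma<\tau}+e^{-\alpha\tau}h(Z_\tau)1_{\tau\le\sigma}\Big].
$$
One player maximizes over $\sigma$ and the other minimizes over $\tau$. Optimal stopping is the case $\tau=\infty$.

For time homogeneous symmetric processes, Nagai [12] and Zabczyk [22] identified the values with solutions of variational inequalities outside an exceptional set. Fukushima and Menda [7] removed that set under absolute continuity. Oshima [14] treated time inhomogeneous diffusions, again with an exceptional set. Yang [21] gave the corresponding statement for every starting point, and placed the value in the space $\mathscr W$ of functions in $L^2(\mathbb R;F)$ with time derivative in $L^2(\mathbb R;F')$. That paper takes $g,h\in\mathscr W$ and makes two further assumptions. A difference of bounded excessive functions must separate $g$ and $h$, and the penalty terms of the approximating equations must stay bounded in $L^2$. The second assumption concerns the unknown solution, and it excludes the singular reflection that a reward with a corner can produce.

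Separability is known to be unnecessary for the existence of a value; see Stettner [19] and Ekström and Peskir [6]. Klimsiak [9] related such games to stationary and evolutionary variational inequalities for Dirichlet forms, outside an exceptional set.

Less is known about the time derivative. Brézis [3] and Savaré [18] obtain it for a fixed convex constraint. One obstacle can be reduced to that case by subtraction, but two cannot when $h-g$ depends on time. Kenmochi's theory [8] allows moving constraints whose elements can be transported with absolutely continuous control of their energy. Results of Lewy–Stampacchia type allow two obstacles, but require order or $L^2$ bounds on the parabolic operator applied to them; see Mastroeni and Matzeu [10]. For instance, the recent result [2, Proposition 4.2] takes obstacles in $L^2(H^2)\cap H^1(L^2)$. For linear equations, the critical time regularity of the forms is half a derivative; see Ouhabaz and Spina [16], Dier and Zacher [5] and Niebel [13].

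Our main result, Theorem 3.3, is that half a derivative also suffices for two moving obstacles. If
$$
g,h\in\mathscr R:=H^1(\mathbb R;H)\cap H^{1/2}(\mathbb R;F)
$$
and the forms satisfy condition (3.9), which holds for Hölder exponents above $1/2$, then the value $w$ has $\partial_tw\in L^2(\mathbb R;H)$. This is stronger than $w\in\mathscr W$. On $\mathbb R^d$ the space $\mathscr R$ contains both $L^2(H^2)\cap H^1(L^2)$ and $H^1(H^1)$. The only relation required between the rewards is $g\le h$, and the reflection term need not be a measure. To our knowledge this is new even for Brownian motion.

Theorem 4.2 shows that $w\in\mathscr W$ can fail if either component of $\mathscr R$ is weakened, or if the Hölder exponent of the forms is below $1/2$. Before that, Theorems 3.1 and 3.2 give the value, the saddle point and a variational characterization at every starting point, with both extra assumptions of [21] deleted and nothing put in their place. The forms need not be symmetric or local.

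## 2 Time Dependent Dirichlet Form

Let $\mathbb X$ be a locally compact separable metric space with a Radon measure $\mathbf m$ of full support, and let $H=L^2(\mathbb X;\mathbf m)$. Let $F$ be a Hilbert space densely embedded in $H$, with $\|u\|_H\le\|u\|_F$ and $u^+\in F$ for all $u\in F$. Let $E^{(t)}$, $t\in\mathbb R$, be bilinear forms on $F$, measurable in $t$, and put $E^{(t)}_\alpha=E^{(t)}+\alpha(\cdot,\cdot)_H$. We assume that for some $\lambda\ge1$,
$$
|E^{(t)}_\alpha(u,v)|\le\lambda\|u\|_F\|v\|_F,\qquad E^{(t)}_\alpha(u,u)\ge\lambda^{-1}\|u\|_F^2,\qquad E^{(t)}(u^-,u^+)\le0. \tag{2.1}
$$
The forms of [14, 21] satisfy (2.1), and drifts and jumps are also allowed. In Sections 2 and 3, constants $C$ depend only on $\lambda$.

Put $\mathbb Z=\mathbb R\times\mathbb X$, $d\nu=dt\,d\mathbf m$, and
$$
\mathscr H=L^2(\mathbb R;H),\qquad \mathscr F=L^2(\mathbb R;F),\qquad \mathscr W=\{u\in\mathscr F:u'\in\mathscr F'\},
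$$
where $u'=\partial_tu$. The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $\mathscr H$. We write $T_ru(t)=u(t+r)$ and $D_r=T_r-I$. Define
$$
\mathcal A_\alpha(u,v)=\int_{\mathbb R}E^{(t)}_\alpha(u(t),v(t))\,dt,\qquad
\mathcal E_\alpha(u,v)=\langle\mathcal Pu,v\rangle=-\langle u',v\rangle+\mathcal A_\alpha(u,v),
$$
the latter for $u\in\mathscr W$, $v\in\mathscr F$. The last condition in (2.1), applied to $\eta-u^-$, gives
$$
\mathcal A_\alpha(u,\eta)\ge\mathcal A_\alpha(u^+,\eta)\qquad\text{for }u,\eta\in\mathscr F,\ 0\le\eta\le u^+. \tag{2.2}
$$
In particular $\|u^+\|_{\mathscr F}\le\lambda^2\|u\|_{\mathscr F}$. Thus, if $u_k$ is bounded in $\mathscr F$ and tends to $u$ in $\mathscr H$, then $u_k^+\to u^+$ weakly in $\mathscr F$.

**Lemma 2.1.** *For $u\in\mathscr W$, $b\in\mathscr F$ and $r\in\mathbb R$,*
$$
\tfrac12\|(T_ru-b)^+\|^2-\tfrac12\|(u-b)^+\|^2=\int_0^r\langle u',(u-T_{-\rho}b)^+\rangle\,d\rho .
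$$

*Proof.* If $u'\in\mathscr H$, this is the chain rule along the $C^1$ curve $\rho\mapsto T_\rho u$ in $\mathscr H$. In general, mollify $u$ in time. The derivatives converge strongly in $\mathscr F'$. The positive parts converge weakly in $\mathscr F$ and are bounded there uniformly in $\rho$. Dominated convergence applies. ∎

Taking $b=0$ and using (2.2), we get
$$
\langle u',u^+\rangle=\langle u',u\rangle=0,\qquad \mathcal E_\alpha(u,u^+)\ge\mathcal A_\alpha(u^+,u^+),\qquad u\in\mathscr W. \tag{2.3}
$$

By Lions' theorem on the line [5, Theorem 3.1], $\mathcal P+\beta$ is an isomorphism from $\mathscr W$ onto $\mathscr F'$ for every $\beta\ge0$. Denote its inverse by $G_{\alpha+\beta}$. By time reversal, $\hat{\mathcal P}u=u'+\mathcal A_\alpha(u,\cdot)$ is also an isomorphism. These inverses preserve positivity by (2.3), and $\beta G_{\alpha+\beta}$ is a strict contraction of $\mathscr H$.

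Let $f\in\mathscr H$, and let $g\le h$ belong to $\mathscr W$. We also allow $h\equiv+\infty$, in which case the norms and increments of $h$ are omitted from all formulas. Put $\Pi u=g\vee(u\wedge h)$. By the contraction principle, the penalized equation
$$
w_n=G_{\alpha+n}(f+n\Pi w_n),\qquad\text{that is,}\qquad \mathcal Pw_n=f+n(\Pi w_n-w_n), \tag{2.4}
$$
has a unique solution $w_n\in\mathscr W$. We shall often use that
$$
\Pi u-u\le0\ \text{ where }u\ge g,\qquad \Pi u-u\ge0\ \text{ where }u\le h. \tag{2.5}
$$

Part (b) of the next lemma goes back to Mignot and Puel [11] and Pierre [17].

**Lemma 2.2.** *(a) For $\ell\in\mathscr F'$, $G_{\alpha+n}\ell\to0$ in $\mathscr W$.*

*(b) For $v\in\mathscr W$ there are $e\in\mathscr F$ and $p\in\mathscr W$ such that $|v|\le e\le p$, $\|p\|_{\mathscr W}\le C\|v\|_{\mathscr W}$, and $\beta G_{\alpha+\beta}e\le e$ for all $\beta>0$.*

*Proof.* (a) The function $u_n=G_{\alpha+n}\ell$ satisfies $\lambda^{-1}\|u_n\|_{\mathscr F}^2+n\|u_n\|^2\le\langle\ell,u_n\rangle$. Hence $u_n\to0$ in $\mathscr F$, first for $\ell\in\mathscr H$ and then for all $\ell$ by density. So $\ell_n:=nu_n-u_n'\to\ell$ in $\mathscr F'$. The Fourier transform in time of $u_n'$ is $i\xi(n-i\xi)^{-1}\hat\ell_n(\xi)$, which tends to zero in $L^2(\mathbb R;F')$.

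(b) It suffices to dominate $v^+$. Let $e_k\ge0$ solve $\mathcal Pe_k=k(v-e_k)^+$, a case of (2.4). Testing with $e_k-v$ gives
$$
\|e_k\|_{\mathscr F}^2+k\|(v-e_k)^+\|^2\le C\|v\|_{\mathscr W}^2 .
$$
Also $e_k-\beta G_{\alpha+\beta}e_k=G_{\alpha+\beta}\mathcal Pe_k\ge0$. Put $p_k=e_k+\hat{\mathcal P}^{-1}\mathcal Pe_k\ge e_k$. Then $\hat{\mathcal P}p_k=2\mathcal A_\alpha(e_k,\cdot)$, so $\|p_k\|_{\mathscr W}\le C\|v\|_{\mathscr W}$. Take weak limits along a subsequence. ∎

For the probabilistic statements, let $(Z_t,P_z)$ be a Borel right process on $\mathbb Z$ whose resolvent $R_\beta b$ is a version of $G_\beta b$ for $b\in\mathscr H$ and $\beta\ge\alpha$. For regular semi-Dirichlet forms, see [15, Section 6.3]. Functions vanish at the cemetery, and discounted processes vanish at $t=\infty$. The *absolute continuity condition* is
$$
R_\alpha(z,\cdot)\ll\nu\qquad\text{for every }z\in\mathbb Z. \tag{2.6}
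$$
It holds whenever $X$ has transition densities with respect to $\mathbf m$.

We use the following standard facts.

- A nearly Borel function $u$ is finely continuous if and only if $u(Z_t)$ is almost surely right continuous under every $P_z$.
- The $\alpha$-excessive functions are finely continuous and stable under finite minima. If $\varphi$ is a finite one, then $e^{-\alpha t}\varphi(Z_t)$ is a supermartingale.
- Under (2.6), an a.e. inequality between finely continuous functions holds everywhere. The function $e$ of Lemma 2.2 has the $\alpha$-excessive version $\lim_{\beta\to\infty}\beta R_{\alpha+\beta}e$.

## 3 The Time Inhomogeneous Stopping Games

### 3.1 The Variational Inequality

Let $\mathscr K=\{u\in\mathscr F:g\le u\le h\}$. For $w\in\mathscr K\cap\mathscr W$, the variational inequality of the game is
$$
\mathcal E_\alpha(w,v-w)\ge(f,v-w)\qquad\text{for all }v\in\mathscr K. \tag{3.1}
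$$
The value need not belong to $\mathscr W$, so we also use a form that does not involve $w'$. For every $v\in\mathscr W$ we require
$$
\begin{aligned}
\mathcal E_\alpha(v,y)+\mathcal A_\alpha(y,y)&\le(f,y)&&\text{if }v\ge g\text{ and }y=(w-v)^+,\\
\mathcal E_\alpha(v,y)-\mathcal A_\alpha(y,y)&\ge(f,y)&&\text{if }v\le h\text{ and }y=(v-w)^+.
\end{aligned}\tag{3.2}
$$

**Theorem 3.1.** *There is exactly one $w\in\mathscr K$ satisfying (3.2), and $w_n\to w$ strongly in $\mathscr H$ and weakly in $\mathscr F$. For functions in $\mathscr K\cap\mathscr W$, conditions (3.1) and (3.2) are equivalent.*

*Proof.* By (2.5), $(\Pi w_n-w_n)(w_n-g)\le0$. Testing (2.4) with $w_n-g$ therefore gives
$$
\|w_n-g\|_{\mathscr F}\le\lambda\|f-\mathcal Pg\|_{\mathscr F'}. \tag{3.3}
$$
If $v\ge g$ and $y=(w_n-v)^+$, then $\mathcal E_\alpha(w_n,y)\le(f,y)$ by (2.5), while $\mathcal E_\alpha(w_n-v,y)\ge\mathcal A_\alpha(y,y)$ by (2.3). So $w_n$ satisfies the first line of (3.2), and likewise the second.

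Since $g\le\Pi w_n\le h$, positivity of $G_{\alpha+n}$ gives
$$
g-G_{\alpha+n}(\mathcal Pg-f)\le w_n\le h-G_{\alpha+n}(\mathcal Ph-f).
$$
By Lemma 2.2 there are $p_n\ge0$, tending to zero in $\mathscr W$, with $g-p_n\le w_n\le h+p_n$.

Suppose now that $u\in\mathscr F$ satisfies (3.2) and $g-q\le u\le h+q$, where $0\le q\in\mathscr W$. Take $v=w_n+p_n+q\ge g$ and $y=(u-v)^+$. Where $y>0$ we have $w_n<h$, so $\mathcal E_\alpha(w_n,y)\ge(f,y)$. The first line of (3.2) then gives $\mathcal A_\alpha(y,y)\le-\mathcal E_\alpha(p_n+q,y)$. Together with the symmetric argument, this yields
$$
\|u-w_n\|\le C\|p_n+q\|_{\mathscr W}.
$$
The choice $u=w_m$, $q=p_m$ shows that $w_n$ converges in $\mathscr H$. By (3.3) and weak lower semicontinuity, the limit lies in $\mathscr K$ and satisfies (3.2). The choice $q=0$ proves uniqueness.

Finally let $w\in\mathscr K\cap\mathscr W$. If (3.1) holds, test it with $w\wedge v$ or $w\vee v$ and use (2.3) to get (3.2). Conversely, apply the first line of (3.2) to $w+\varepsilon(v-w)$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives
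$$
\mathcal E_\alpha(w,(w-v)^+)\le(f,(w-v)^+)
$$
for $v\in\mathscr W$ with $v\ge g$. Mollifying $v-g$ in time extends it to $v\in\mathscr F$ with $v\ge g$. In the same way, $\mathcal E_\alpha(w,(v-w)^+)\ge(f,(v-w)^+)$ for $v\le h$. Subtraction gives (3.1). ∎

### 3.2 Refined Solutions without Separability

In this subsection we assume (2.6) and
$$
\begin{gathered}
g\le h\text{ are finely continuous and belong to }\mathscr W,\\
|g|+|h|\le\varphi\text{ for some finite }\alpha\text{-excessive function }\varphi .
\end{gathered}\tag{3.4}
$$
We follow the penalty approach of [19, 9], and use the norm $\|V\|_z=\sup_\sigma E_z|V_\sigma|$ as in [9]. Lemma 3.1 is the step that removes the exceptional set. Put
$$
L_t=e^{-\alpha t}g(Z_t),\qquad U_t=e^{-\alpha t}h(Z_t),\qquad K=|L|+|U|,
$$
and let $g_n=nR_{\alpha+n}g$ and $h_n=nR_{\alpha+n}h$. These two functions are finely continuous, being differences of finite $(\alpha+n)$-excessive functions.

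**Lemma 3.1.** *For every $z$, the family $\{K_\sigma\}$ over all stopping times is uniformly $P_z$-integrable, and*
$$
\theta_z(T):=\sup_\sigma E_z[K_\sigma;\sigma\ge T]\to0\qquad(T\to\infty).
$$
*Moreover, along a subsequence independent of $z$,*
$$
\varepsilon_n(z):=\big\|e^{-\alpha t}(|g-g_n|+|h-h_n|)(Z_t)\big\|_z\to0 .
$$

*Proof.* By Lemma 2.2(a), $g-g_n=G_{\alpha+n}\mathcal Pg\to0$ in $\mathscr W$, and likewise for $h$. The bounded functions $R_\alpha b$, with $b\in\mathscr H$ bounded, are dense in $\mathscr W$. Hence Lemma 2.2(b) provides constants $M_n\ge0$ and $\alpha$-excessive functions $e_n$, with $\|e_n\|\to0$, such that
$$
|g-g_n|+|h-h_n|\le e_n,\qquad |g|+|h|\le M_n+e_n .
$$
By (2.6), these inequalities hold everywhere. Replace $e_n$ by $e_n\wedge2\varphi$, and pass to a subsequence with $e_n\to0$ a.e.

Fix $z$. By (2.6), for almost every $r>0$ we have $e_n(Z_r)\to0$ $P_z$-a.s. For such $r$, optional sampling and dominated convergence give
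$$
\sup_\sigma E_z[e^{-\alpha\sigma}e_n(Z_\sigma);\sigma\ge r]\le c_n(r):=E_z[e^{-\alpha r}e_n(Z_r)]\to0. \tag{3.5}
$$

For small times we claim that
$$
\omega(r):=\sup_{\sigma\le r}E_z\big[|L_\sigma-L_0|+|U_\sigma-U_0|\big]\to0\qquad(r\downarrow0). \tag{3.6}
$$
Indeed, let $\sigma_k\to0$. The nonnegative variables $e^{-\alpha\sigma_k}\varphi(Z_{\sigma_k})$ tend to $\varphi(z)$ a.s., and their means are at most $\varphi(z)$. They therefore converge in $L^1$. They dominate $K_{\sigma_k}$, so (3.6) follows from right continuity.

For $r$ as in (3.5) and $T\ge r$, we now have
$$
E_z(K_\sigma-K_0-M_n)^+\le\omega(r)+c_n(r),\qquad \theta_z(T)\le M_ne^{-\alpha T}+c_n(r).
$$
This proves the first two assertions. The strong Markov property gives
$$
e^{-\alpha\sigma}g_n(Z_\sigma)=\int_0^\infty ne^{-nt}E_z[L_{\sigma+t}\mid\mathcal F_\sigma]\,dt, \tag{3.7}
$$
and similarly for $h_n$. Use (3.5) on $\{\sigma\ge r\}$. On $\{\sigma<r\}$ use (3.7) at $\sigma\wedge r$, splitting the integral at $t=r$. We obtain
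$$
\varepsilon_n(z)\le c_n(r)+2\omega(2r)+2\varphi(z)e^{-nr}.
$$
Let $n\to\infty$ and then $r\downarrow0$. ∎

**Theorem 3.2.** *Assume (2.6) and (3.4), and let $f\in\mathscr H$ have $R_\alpha|f|<\infty$ everywhere. Then the solution $w$ of (3.2) has a finite, finely continuous version $\tilde w$. The times*
$$
\hat\tau=\inf\{t>0:\tilde w(Z_t)=h(Z_t)\},\qquad \hat\sigma=\inf\{t>0:\tilde w(Z_t)=g(Z_t)\}
$$
*satisfy*
$$
J_z(\hat\tau,\sigma)\le\tilde w(z)\le J_z(\tau,\hat\sigma)
$$
*for every $z\in\mathbb Z$ and all stopping times $\tau,\sigma$. Thus $(\hat\tau,\hat\sigma)$ is a saddle point, and*
$$
\tilde w(z)=\sup_\sigma\inf_\tau J_z(\tau,\sigma)=\inf_\tau\sup_\sigma J_z(\tau,\sigma).
$$

*Proof.* Subtracting $R_\alpha f$ from $g$, $h$ and $w$ reduces both the game and (3.2) to the case $f=0$. Let $n$ run through the subsequence of Lemma 3.1. Choose a version $b$ of $\Pi w_n$ with $g\le b\le h$, and take $nR_{\alpha+n}b$ as the version of $w_n$. By (2.6),
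$$
w_n=nR_{\alpha+n}\Pi w_n,\qquad g_n\le w_n\le h_n\qquad\text{everywhere}.
$$
Fix $z$ and put $Y^n_t=e^{-\alpha t}w_n(Z_t)$.

*Step 1: the penalized processes.* Call a process $V$ *regular* if $\|V\|_z<\infty$ and $E_zV_{\sigma_k}\to E_zV_\sigma$ whenever $\sigma_k\uparrow\sigma\le\infty$. Regularity is preserved by limits in $\|\cdot\|_z$.

Let $|b|\le|g|+|h|$, $u=nR_{\alpha+n}b$ and $V_t=e^{-\alpha t}u(Z_t)$. Then
$$
V_t+n\int_0^te^{-\alpha r}(b-u)(Z_r)\,dr
$$
is a right continuous martingale. The analogue of (3.7) gives $E_z|V_\sigma-V_{\sigma\wedge T}|\le2\theta_z(T)$. Optional sampling up to $T$, followed by $T\to\infty$, shows that $V$ is regular. So $Y^n$ is regular, and by Lemma 3.1 so are $L$ and $U$. The same argument and (2.5) show that, for stopping times $\sigma\le\rho$,
$$
\begin{aligned}
Y^n_\sigma&\le E_z[Y^n_\rho\mid\mathcal F_\sigma]&&\text{if }Y^n>L\text{ on }[\sigma,\rho),\\
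Y^n_\sigma&\ge E_z[Y^n_\rho\mid\mathcal F_\sigma]&&\text{if }Y^n<U\text{ on }[\sigma,\rho).
\end{aligned}\tag{3.8}
$$

*Step 2: convergence.* Given $\sigma$, let $\rho=\inf\{t\ge\sigma:Y^n_t\le L_t\text{ or }Y^m_t\ge U_t\}$. By (3.8) and right continuity,
$$
E_z(Y^n_\sigma-Y^m_\sigma)^+\le E_z(L_\rho-Y^m_\rho)^++E_z(Y^n_\rho-U_\rho)^+\le\varepsilon_m(z)+\varepsilon_n(z).
$$
Hence $\tilde w=\lim w_n$ exists at every point. It lies between $g$ and $h$ and is a version of $w$. For $Y_t=e^{-\alpha t}\tilde w(Z_t)$, Fatou's lemma gives $\|Y^n-Y\|_z\to0$, so $Y$ is regular. Stopping at a first passage time gives
$$
P_z\big(\sup_t|Y^n_t-Y^m_t|>c\big)\le c^{-1}\|Y^n-Y^m\|_z .
$$
We pass to a further subsequence along which $Y^n\to Y$ uniformly, $P_z$-a.s. Thus $Y$ is right continuous. Since $z$ was arbitrary, $\tilde w$ is finely continuous.

*Step 3: the saddle point.* For $r>0$, let $\hat\sigma_r=\inf\{t\ge r:Y_t=L_t\}$. The times $\sigma_k=\inf\{t\ge r:Y_t\le L_t+1/k\}$ increase to some $\sigma^*\le\hat\sigma_r$. Regularity gives $E_z(Y-L)_{\sigma^*}=0$, so $\sigma^*=\hat\sigma_r$.

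Put $\rho_j=\inf\{t\ge r:Y^n_t\le L_t\text{ for some }n\ge j\}$. These times increase. By uniform convergence their limit is at least every $\sigma_k$, hence at least $\hat\sigma_r$. Let $\rho=\hat\sigma_r\wedge(\tau\vee r)$. By (3.8),
$$
E_zY^n_r\le E_zY^n_{\rho\wedge\rho_j}\qquad(n\ge j).
$$
Letting $n\to\infty$ and then $j\to\infty$ gives $E_zY_r\le E_zY_\rho$. Now let $r\downarrow0$, using right continuity, $|Y|\le K$ and Lemma 3.1. Since $Y_{\hat\sigma}=L_{\hat\sigma}$ and $Y\le U$, we obtain
$$
\tilde w(z)\le E_zY_{\hat\sigma\wedge\tau}\le J_z(\tau,\hat\sigma).
$$
The symmetric argument gives $\tilde w(z)\ge E_zY_{\hat\tau\wedge\sigma}\ge J_z(\hat\tau,\sigma)$. ∎

**Corollary 3.1.** *Assume (2.6), and let $f$ be as in Theorem 3.2. Let $g\in\mathscr W$ be finely continuous, with $|g|\le\varphi$ for a finite $\alpha$-excessive $\varphi\in\mathscr W$. Then the solution of (3.2) with $h\equiv+\infty$ has a finely continuous version, and*
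$$
\tilde w(z)=\sup_\sigma J_z(\infty,\sigma)=J_z(\infty,\hat\sigma)\qquad\text{for every }z.
$$

*Proof.* Reduce to $f=0$, adding $R_\alpha|f|$ to $\varphi$, and apply Theorem 3.2 with $h=\varphi$. Since $w_n\le nR_{\alpha+n}\varphi\le\varphi$, the functions $w_n$ also solve (2.4) for $h\equiv+\infty$. Since $U$ is a nonnegative supermartingale dominating $L$, we have $\inf_\tau J_z(\tau,\sigma)=J_z(\infty,\sigma)$. ∎

**Remark 3.1.** Condition (2.6) cannot be dropped. If $\nu(N)=0<R_\alpha1_N(z)$, the rewards $g=h=R_\alpha1_N$ vanish as elements of $\mathscr W$, but the value at $z$ is positive. So the variational inequality does not determine that value.

**Remark 3.2.** Cofine continuity at every point is asserted in [21]. We do not claim it, because it can fail. For Brownian motion on $\mathbb R^3$, let $S=\{|x|^2<-t<1\}$ and $g=R_\alpha(|t|^{-1}1_S)$. Then $\mathcal Pg\in\mathscr H$, and $g$ is bounded and $\alpha$-excessive, so it is its own value function. By scaling, $g\ge c>0$ on $S$, whereas $g(0,0)=0$. The dual process started at $(0,0)$ enters $S$ immediately.

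### 3.3 The Time Derivative of the Value Function

This subsection does not use the process. Let $A(t):F\to F'$ be the operator of $E^{(t)}_\alpha$, and assume
$$
\Lambda^2:=\operatorname*{ess\,sup}_{t\in\mathbb R}\int_0^1\|A(t)-A(t-s)\|^2_{F\to F'}\,\frac{ds}{s^2}<\infty. \tag{3.9}
$$
We give $\mathscr R$ the norm
$$
\|u\|_{\mathscr R}^2=\|u\|_{\mathscr F}^2+\|u'\|^2+\int_0^1\|D_su\|^2_{\mathscr F}\,\frac{ds}{s^2}.
$$

With two moving obstacles, $T_sw$ is not an admissible test function, so the usual estimate of $D_sw$ in $\mathscr F$ is unavailable. We estimate only the part of $D_sw$ that exceeds the increments of the obstacles. Lemma 3.2 gains half a time derivative for this part, and Lemma 3.4 allows us to sum the gains over all scales $s$. Put
$$
[u]=\sup_{r\ne0}|r|^{-1/2}\|D_ru\|,\qquad \|u\|_*=\|u\|_{\mathscr F}+[u].
$$
The use of this Besov seminorm and its duality for evolution inequalities follows Savaré [18].

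**Lemma 3.2.** *Let $u\in\mathscr W$ and $N\ge0$. Suppose that $\mathcal E_\alpha(u,\eta)\le N\|\eta\|_*$ whenever $0\le\eta\le u^+$ and $\|\eta\|_*<\infty$. Then $\|u^+\|_*\le CN$.*

*Proof.* Put $y=u^+$ and $\eta_\rho=(y-T_\rho y)^+$. Since $y\ge0$, Lemma 2.1 with $b=y$ reads
$$
\tfrac12\|(D_ry)^+\|^2=\int_0^r\langle u',\eta_{-\rho}\rangle\,d\rho .
$$
Also $\|(D_ry)^-\|=\|(D_{-r}y)^+\|$. Therefore
$$
[y]^2\le4\sup_\rho|\langle u',\eta_\rho\rangle|<\infty. \tag{3.10}
$$
By (2.2), every admissible $\eta$ satisfies
$$
-\langle u',\eta\rangle+\mathcal A_\alpha(y,\eta)\le N\|\eta\|_*. \tag{3.11}
$$
The choice $\eta=y$ and (2.3) give $\|y\|_{\mathscr F}^2\le\lambda N\|y\|_*$.

Both $\eta_\rho$ and $y-\eta_\rho$ lie between $0$ and $y$, and their $*$-norms are at most $C\|y\|_*$. By (2.3), $\langle u',y-\eta_\rho\rangle=-\langle u',\eta_\rho\rangle$. Using both functions in (3.11), we get the two-sided bound
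$$
|\langle u',\eta_\rho\rangle|\le C\|y\|^2_{\mathscr F}+CN\|y\|_*\le CN\|y\|_* .
$$
With (3.10), this gives $\|y\|_*^2\le CN\|y\|_*$. ∎

For an integer $j$, let $\Delta_j$ be the Fourier projection in time onto $2^j\le|\xi|<2^{j+1}$. For $s>0$ put
$$
Q_s(f)=\sum_j2^{-j/2}\min(1,2^js)\|\Delta_jf\|.
$$

**Lemma 3.3.** *Let $f,\eta\in\mathscr H$ with $[\eta]<\infty$. Let $g\in H^1(\mathbb R;H)$ and $\delta=|D_sg|$. Then $\delta'\in\mathscr H$, and*
$$
|(D_sf,\eta)|\le CQ_s(f)[\eta],\qquad |(\delta',\eta)|\le CQ_s(g')[\eta],\qquad \int_0^\infty Q_s(f)^2\frac{ds}{s^2}\le C\|f\|^2.
$$

*Proof.* By Plancherel's theorem, $\|D_r\Delta_ju\|\le2\min(1,2^jr)\|\Delta_ju\|$ for all $r>0$, and
$$
\|\Delta_ju\|\le C\|D_ru\|\qquad\text{for }2^{-j-1}\le r\le2^{-j}.
$$
In particular $\|\Delta_j\eta\|\le C2^{-j/2}[\eta]$, and the first estimate follows.

Pointwise, $|D_r\delta|\le|D_rD_sg|$. Hence $\delta'\in\mathscr H$, and
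$$
|(\delta',\eta)|\le C[\eta]\sum_j2^{j/2}\|\Delta_j\delta\|\le C[\eta]\int_0^\infty\|D_rD_sg\|\,\frac{dr}{r^{3/2}} .
$$
Insert the bound
$$
\|D_rD_sg\|\le4\sum_j\min(1,2^jr)\min(1,2^js)\,2^{-j}\|\Delta_jg'\|,
$$
and use $\int_0^\infty\min(1,2^jr)r^{-3/2}dr=4\cdot2^{j/2}$. This proves the second estimate.

Finally, $Q_s(f)=s^{1/2}\sum_j\kappa(2^js)\|\Delta_jf\|$, where $\kappa(x)=\min(x^{1/2},x^{-1/2})$. Since $\sum_j\kappa(2^js)\le C$, the Cauchy–Schwarz inequality gives
$$
Q_s(f)^2\le Cs\sum_j\kappa(2^js)\|\Delta_jf\|^2.
$$
Integrate, using $\int_0^\infty\kappa(x)\,dx/x=4$. ∎

The next lemma is in the spirit of Burkholder's method of special functions [4]. For $p=(p_0,p_1,p_2)\in\mathbb R^3$, put
$$
\gamma(p)=|p_1|+|p_2|,\qquad S(p)=(p_0-\gamma(p))^+-(-p_0-\gamma(p))^+ .
$$

**Lemma 3.4.** *There is a continuous function $\Psi$ on $\mathbb R^3$ such that*
$$
0\le\Psi(p)\le p_0^2\le\Psi(p)+9\gamma(p)^2
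$$
*and*
$$
\tfrac12\Psi(p)+\tfrac12\Psi(q)-\Psi\big(\tfrac{p+q}2\big)\le C\big(|S(p)-S(q)|^2+\gamma(p-q)^2\big). \tag{3.12}
$$

*Proof.* Choose a smooth function $\vartheta$ on the unit sphere, with values in $[0,1]$, equal to $0$ where $|p_0|\le2\gamma(p)$ and to $1$ where $|p_0|\ge3\gamma(p)$. Put $\Psi(p)=p_0^2\vartheta(p/|p|)$ and $\Psi(0)=0$. The first assertion is clear.

The gradient of $\Psi$ is homogeneous of degree one and smooth away from the origin, hence Lipschitz. So the left side of (3.12) is at most $C|p-q|^2$. It is nonpositive if $\Psi(p)=\Psi(q)=0$. It therefore suffices to show that $|p_0|>2\gamma(p)$ implies
$$
|p_0-q_0|\le3|S(p)-S(q)|+\gamma(p-q).
$$
We may assume $p_0>0$. If $q_0\ge\gamma(q)$, then $p_0-q_0=S(p)-S(q)+\gamma(p)-\gamma(q)$, and the claim follows. Otherwise $S(q)\le0$, so $\gamma(p)<S(p)\le|S(p)-S(q)|$. The claim then follows from
$$
|p_0-q_0|\le|S(p)-S(q)|+\gamma(p)+\gamma(q)\le|S(p)-S(q)|+2\gamma(p)+\gamma(p-q).
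$$
∎

We can now prove the main theorem.

**Theorem 3.3.** *Assume (2.1) and (3.9). Let $f\in\mathscr H$, and let $g\le h$ belong to $\mathscr R$, where $h\equiv+\infty$ is also allowed. Then the solution $w$ of (3.2) satisfies $\partial_tw\in\mathscr H$, and*
$$
\|\partial_tw\|+\|w\|_{\mathscr F}\le C(1+\Lambda)\big(\|f\|+\|g\|_{\mathscr R}+\|h\|_{\mathscr R}\big),
$$
*with $C$ depending only on $\lambda$. In particular $w\in\mathscr W$, and $w$ is the unique solution of (3.1). Under the assumptions of Theorem 3.2 or Corollary 3.1, its finely continuous version is the value at every starting point.*

*Proof.* Let $M=(1+\Lambda)(\|f\|+\|g\|_{\mathscr R}+\|h\|_{\mathscr R})$. Fix $n$ and write $u=w_n$. By (3.3), $\|u\|_{\mathscr F}\le CM$. In view of Theorem 3.1, it suffices to prove $\|u'\|\le CM$.

*Step 1: increments exceeding those of the obstacles.* For $0<s\le1$, equation (2.4) gives
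$$
\mathcal PD_su=D_sf-B_s+nD_s(\Pi u-u),\qquad B_s(t)=\big(A(t+s)-A(t)\big)u(t+s).
$$
By (3.9) and Fubini's theorem,
$$
\int_0^1\|B_s\|_{\mathscr F'}^2\frac{ds}{s^2}\le\Lambda^2\|u\|_{\mathscr F}^2\le CM^2,
$$
where the last step uses (3.3), whose right side does not involve $\Lambda$.

Put $\delta_s=|D_sg|+|D_sh|\in\mathscr W$ and $\zeta=D_su-\delta_s$. Where $\zeta>0$, both $D_s(u-g)$ and $D_s(u-h)$ are positive. Since
$$
\Pi u-u=(u-g)^--(u-h)^+,
$$
it follows that $D_s(\Pi u-u)\le0$ there. For $0\le\eta\le\zeta^+$ with $\|\eta\|_*<\infty$, we may therefore discard the penalty term. Lemma 3.3 gives
$$
\mathcal E_\alpha(\zeta,\eta)\le(D_sf,\eta)-\langle B_s,\eta\rangle+(\delta_s',\eta)-\mathcal A_\alpha(\delta_s,\eta)\le CN(s)\|\eta\|_*,
$$
where
$$
N(s)=Q_s(f)+Q_s(g')+Q_s(h')+\|B_s\|_{\mathscr F'}+\|D_sg\|_{\mathscr F}+\|D_sh\|_{\mathscr F}.
$$
The same argument applies to $-D_su-\delta_s$. Put
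$$
y_s=(D_su-\delta_s)^+-(-D_su-\delta_s)^+ .
$$
By Lemmas 3.2 and 3.3,
$$
\|D_sy_s\|^2\le s[y_s]^2\le CsN(s)^2,\qquad \int_0^1N(s)^2\frac{ds}{s^2}\le CM^2. \tag{3.13}
$$

*Step 2: summation over scales.* Define
$$
p_s=s^{-1}(D_su,D_sg,D_sh),\qquad I(s)=\int_{\mathbb Z}\Psi(p_s)\,d\nu,
$$
with third coordinate zero if $h\equiv+\infty$. Then $S(p_s)=y_s/s$ and $p_{2s}=\frac12(p_s+T_sp_s)$. Apply (3.12) to $p_s$ and $T_sp_s$, and integrate. Translation invariance of $\nu$ and (3.13) give
$$
I(s)-I(2s)\le C\Big(\frac{N(s)^2}{s}+\frac{\|D_s^2g\|^2+\|D_s^2h\|^2}{s^2}\Big). \tag{3.14}
$$
By Plancherel's theorem, $\int_0^\infty\|D_s^2g\|^2s^{-3}ds\le C\|g'\|^2$, and likewise for $h$. Also $I(s)\le4\|u\|^2/s^2$. Integrate (3.14) over $(\varepsilon,1)$ against $ds/s$. The left side telescopes, and we find
$$
\int_\varepsilon^{2\varepsilon}I(s)\frac{ds}s\le\int_1^2I(s)\frac{ds}s+CM^2\le CM^2\qquad(0<\varepsilon<\tfrac12).
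$$
So there are $s_k\downarrow0$ with $I(s_k)\le CM^2$. By Lemma 3.4,
$$
s_k^{-2}\|D_{s_k}u\|^2\le I(s_k)+18\big(\|g'\|^2+\|h'\|^2\big)\le CM^2 .
$$
These difference quotients converge to $u'$ in the sense of distributions. Hence $\|u'\|\le CM$. ∎

**Remark 3.3.** If the penalty terms in (2.4) are bounded in $\mathscr H$, as assumed in [21], or merely in $\mathscr F'$, then $w_n$ is bounded in $\mathscr W$. Theorem 3.1 then gives (3.1) without (3.9). Theorem 3.3 replaces such a bound by conditions on the data alone. Theorem 4.2(c) shows that some time regularity of the forms is then unavoidable.

## 4 Time Inhomogeneous Stopping Games of Diffusions

### 4.1 Itô Diffusions

Consider $dX_t=b(t,X_t)\,dt+a(t,X_t)\,dB_t$ on $\mathbb R^d$. Let $a$ and $b$ be bounded, continuous and uniformly Lipschitz in $x$, with $\mathbf A=\frac12aa^T\ge c_0I$ for some $c_0>0$. Put $\mu_i=b_i-\sum_j\partial_j\mathbf A_{ji}$. Take Lebesgue measure for $\mathbf m$, $F=H^1(\mathbb R^d)$, and
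$$
E^{(t)}(u,v)=\int_{\mathbb R^d}\big(\mathbf A\nabla u\cdot\nabla v-(\mu\cdot\nabla u)v\big)\,dx .
$$

**Theorem 4.1.** *Let $\alpha>\|\mu\|_\infty^2/(4c_0)$. Suppose that $t\mapsto\mathbf A(t,\cdot)$ and $t\mapsto\mu(t,\cdot)$ are uniformly Hölder continuous in $L^\infty$, of order greater than $1/2$. Let $f\in\mathscr H$ be bounded, and let $g\le h$ be bounded continuous functions in $\mathscr R$. Then the game has a value and the saddle point $(\hat\tau,\hat\sigma)$ at every starting point. The value belongs to $H^1(\mathbb R^{1+d})$ and is the unique solution of (3.1).*

*Proof.* The bound on $\alpha$ gives (2.1), and Hölder continuity gives (3.9). The transition density is the fundamental solution constructed in [1], so (2.6) holds. Condition (3.4) holds with a constant $\varphi$. Apply Theorems 3.2 and 3.3. ∎

For example, take Brownian motion, $g=\chi(t)g_0(x)$ and $h=\chi(t)h_0(x)$. Here $\chi\ge0$ is a nonzero test function, and $g_0\le h_0$ are bounded continuous functions in $H^1(\mathbb R^d)$. Suppose that $g_0=h_0$ on a ball in which $\Delta g_0$ is not a measure. Then separability fails and $\mathcal Pw$ is not a measure, but Theorem 4.1 applies.

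### 4.2 Sharpness of the Conditions

Let $\mathbb X$ be the circle of length one, $F=H^1(\mathbb X)$, $\alpha=1$, and
$$
E^{(t)}(u,v)=\int_{\mathbb X}a(t,x)u_xv_x\,dx,\qquad \tfrac12\le a\le2 .
$$
These forms are symmetric, regular and local, and (2.6) holds by [1]. Part (b) below is related to Wachsmuth's example [20] showing that $\mathscr W$ is not a lattice. In part (c) we prescribe the solution and solve for the coefficient, a device familiar from counterexamples to linear maximal regularity.

**Theorem 4.2.** *In each of the following cases there are continuous, compactly supported data whose value function does not belong to $\mathscr W$.*

*(a) Optimal stopping with $a=1$, $f=0$, $g\in\mathscr F\cap H^1(\mathbb R;H)$ and*
$$
\int_0^\infty\|D_sg\|_{\mathscr F}^2\,\rho(s)\frac{ds}{s^2}<\infty,
$$
*where $\rho\ge0$ is any prescribed bounded measurable function with $\rho(0+)=0$. In particular, $g$ can lie in $H^\theta(\mathbb R;F)$ for all $\theta<1/2$.*

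*(b) Optimal stopping with $a=1$, $f=0$ and $g\in H^1(\mathbb R;H^{-\varepsilon}(\mathbb X))\cap H^\theta(\mathbb R;F)$ for all $\varepsilon>0$ and $\theta<1$.*

*(c) A game with $g,h\in C_c^\infty(\mathbb R;F)$, where $a$ is Hölder continuous in $t$ of every order $\theta<1/2$, uniformly in $x$.*

*Proof.* Since $1\in F$, membership $w\in\mathscr W$ would imply that $\bar w(t)=\int_{\mathbb X}w(t,x)\,dx$ belongs to $H^1(\mathbb R)$. We contradict this in each case.

For (a) and (b), choose $\chi\in C_c^\infty(-4,-1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-3,-2]$. Put
$$
g=\sum_{k\ge1}g^k,\qquad g^k(t,x)=d_k^{1/2}\chi(t/d_k)u_k(x),
$$
where $d_1\le1$, $0<d_{k+1}\le d_k/4$, and $u_k$ is smooth with $|u_k|\le1$. The summands have disjoint supports, and $g$ is continuous. For any norm $Y$ in the variable $x$,
$$
\|g^k\|_{L^2(\mathbb R;Y)}=d_k\|\chi\|_2\|u_k\|_Y,\qquad \|\partial_tg^k\|_{L^2(\mathbb R;Y)}=\|\chi'\|_2\|u_k\|_Y. \tag{4.1}
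$$
In both cases $g$ will belong to $\mathscr W$. A multiple of $R_11_{[1,2]\times\mathbb X}$ dominates $|g|$, so Corollary 3.1 applies. The value vanishes for $t\ge0$. Thus $\bar w\in H^1$ would force its continuous version to satisfy
$$
\bar w(t)=o(|t|^{1/2})\qquad(t\to0). \tag{4.2}
$$

(a) Choose smooth functions $0\le\psi_k\le1$ on the circle, with $\psi_k(0)=1$ and $\|\psi_k\|_H\le2^{-k}$. Let $u_k(x)=\psi_k(N_kx)$ and $d_k=N_k^{-2}$, with integers $N_k$ to be chosen. By (4.1), $\sum_k\|\partial_tg^k\|<\infty$. Since $d_k\|u_k\|_F^2\le\|\psi_k\|_F^2$, we have $\|g^k\|_{\mathscr F}\le d_k^{1/2}\|\chi\|_2\|\psi_k\|_F$ and
$$
\int_0^\infty\|D_sg^k\|^2_{\mathscr F}\,\rho(s)\frac{ds}{s^2}\le\|\psi_k\|_F^2\int_0^\infty\|D_r\chi\|_2^2\,\rho(d_kr)\frac{dr}{r^2}.
$$
Both bounds tend to zero as $N_k\to\infty$, the second by dominated convergence. Choose $N_k\ge2N_{k-1}$ so that both are at most $4^{-k}$. Then $g$ has the stated regularity.

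Start at any point with time coordinate in $[-4d_k,-3d_k]$. Stop at the first visit to a multiple of $1/N_k$ during $[-3d_k,-2d_k]$, and never stop if there is none. By Brownian scaling, such a visit has probability bounded below independently of $k$. Its reward is $d_k^{1/2}$. Hence $\bar w\ge cd_k^{1/2}$ on $[-4d_k,-3d_k]$, contrary to (4.2).

(b) Take $u_k(x)=\cos(2^{k+1}\pi x)$ and $d_k=4^{-k^2}$. By (4.1) and interpolation,
$$
\|g^k\|_{H^1(\mathbb R;H^{-\varepsilon})}\le C2^{-k\varepsilon},\qquad \|g^k\|_{H^\theta(\mathbb R;F)}\le C2^kd_k^{1-\theta}\quad(0\le\theta<1).
$$
Both bounds are summable. Stopping at once or never shows that $w\ge g^+$. Hence $\bar w\ge d_k^{1/2}/\pi$ on $[-3d_k,-2d_k]$, contrary to (4.2).

(c) For $k\ge1$ put $\ell_k=2^{-k^2-4}$ and $\epsilon_k=2^k\ell_k\le1/16$. Divide $I_k=[2^{-k-1},2^{-k}]$ into cells $(j\ell_k,(j+1)\ell_k)$. Let $\psi(\xi)=\sin^2\pi\xi$, and let $\phi$ be smooth on the circle with $\phi(x)=x$ on $[0,1/2]$. Define
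$$
b_k(x)=\epsilon_k\ell_k\psi(x/\ell_k)1_{I_k}(x),\qquad v(t,x)=\phi(x)+\sum_k\sin(t/\ell_k^2)\,b_k(x).
$$
On a cell of $I_k$, with $\xi=x/\ell_k-j$, put
$$
a(t,x)=\frac{1-\epsilon_k\cos(t/\ell_k^2)\int_0^\xi\psi}{1+\epsilon_k\sin(t/\ell_k^2)\,\psi'(\xi)},
$$
and put $a=1$ elsewhere. Then $\frac12\le a\le2$, and direct differentiation gives $v_t+(av_x)_x=0$ in every cell. On $I_k$,
$$
|a(t+s,x)-a(t,x)|\le C\epsilon_k\min(1,|s|\ell_k^{-2})\le C2^k\ell_k^{1-2\theta}|s|^\theta .
$$
For each $0<\theta<1/2$, the last coefficient is bounded in $k$.

Now choose $0\le\chi\in C_c^\infty(\mathbb R)$ with $\chi=1$ on $[0,2\pi]$, and set
$$
g=\chi\Big(\phi-\sum_kb_k\Big),\qquad h=\chi\Big(\phi+\sum_kb_k\Big),\qquad f=(\chi-\chi')v.
$$
The function $\sum_kb_k$ is Lipschitz, so $g,h\in C_c^\infty(\mathbb R;F)$.

We claim that the value is $\chi v$. Define $g^{(N)},h^{(N)},v^{(N)}$ by keeping only the terms $k\le N$, and leave $a$ and $f$ unchanged. Then $\chi v^{(N)}\in\mathscr W$ lies between $g^{(N)}$ and $h^{(N)}$. Any other element of $\mathscr F$ between these obstacles agrees with it outside finitely many cells and at their endpoints. In those cells $\mathcal P(\chi v^{(N)})=f$. Integration by parts in each cell gives (3.1) with equality. By Theorems 3.1 and 3.2, $\chi v^{(N)}$ is the value of the truncated game. The rewards converge uniformly as $N\to\infty$, hence so do the values. This proves the claim.

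Since $\int b_k\,dx=\ell_k^2/4$, on $[0,2\pi]$ we have
$$
\bar w(t)=\int_{\mathbb X}\phi\,dx+\frac14\sum_k\ell_k^2\sin(t/\ell_k^2).
$$
The frequencies $\ell_k^{-2}$ are distinct integers. The derivative of $\bar w$ thus has infinitely many cosine coefficients equal to $1/4$, and $\bar w\notin H^1(0,2\pi)$. ∎

**Remark 4.1.** For the rewards, Theorem 3.3 includes the critical exponent $1/2$, and by (a) no weight vanishing at zero can be inserted in its hypothesis. For the forms, we leave open whether Hölder continuity of order exactly $1/2$ implies $w\in\mathscr W$.

## References

1. D. G. Aronson, Non-negative solutions of linear parabolic equations, *Ann. Scuola Norm. Sup. Pisa* 22 (1968).
2. S. Blomeyer and C. Christof, Directional differentiability for the solution map of the bilateral parabolic obstacle problem, arXiv:2609.12979.
3. H. Brézis, Problèmes unilatéraux, *J. Math. Pures Appl.* 51 (1972).
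4. D. L. Burkholder, Boundary value problems and sharp inequalities for martingale transforms, *Ann. Probab.* 12 (1984).
5. D. Dier and R. Zacher, Non-autonomous maximal regularity in Hilbert spaces, *J. Evol. Equ.* 17 (2017); arXiv:1601.05213.
6. E. Ekström and G. Peskir, Optimal stopping games for Markov processes, *SIAM J. Control Optim.* 47 (2008).
7. M. Fukushima and K. Menda, Refined solutions of optimal stopping games for symmetric Markov processes, *Technology Reports of Kansai University* 48 (2006).
8. N. Kenmochi, Solvability of nonlinear evolution equations with time-dependent constraints and applications, *Bull. Fac. Educ. Chiba Univ.* 30 (1981).
9. T. Klimsiak, Non-semimartingale solutions of reflected BSDEs and applications to Dynkin games, *Stochastic Process. Appl.* 134 (2021); arXiv:1804.10880.
10. L. Mastroeni and M. Matzeu, Strong solutions for two-sided parabolic variational inequalities related to an elliptic part of $p$-Laplacian type, *Z. Anal. Anwend.* 31 (2012).
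11. F. Mignot and J.-P. Puel, Inéquations d'évolution paraboliques avec convexes dépendant du temps, *Arch. Rational Mech. Anal.* 64 (1977).
12. H. Nagai, On an optimal stopping problem and a variational inequality, *J. Math. Soc. Japan* 30 (1978).
13. L. Niebel, Lions' maximal regularity problem for divergence-form differential operators: failure at the $\frac12$-Hölder endpoint, arXiv:2608.11194.
14. Y. Oshima, On an optimal stopping problem of time inhomogeneous diffusion processes, *SIAM J. Control Optim.* 45 (2006).
15. Y. Oshima, *Semi-Dirichlet Forms and Markov Processes*, De Gruyter, 2013.
16. E. M. Ouhabaz and C. Spina, Maximal regularity for non-autonomous Schrödinger type equations, *J. Differential Equations* 248 (2010).
17. M. Pierre, Parabolic capacity and Sobolev spaces, *SIAM J. Math. Anal.* 14 (1983).
18. G. Savaré, Weak solutions and maximal regularity for abstract evolution inequalities, *Adv. Math. Sci. Appl.* 6 (1996).
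19. Ł. Stettner, Zero-sum Markov games with stopping and impulsive strategies, *Appl. Math. Optim.* 9 (1982).
20. D. Wachsmuth, The regularity of the positive part of functions in $L^2(I;H^1(\Omega))\cap H^1(I;H^1(\Omega)^*)$ with applications to parabolic equations, *Comment. Math. Univ. Carolin.* 57 (2016).
21. Y. Yang, Refined solutions of time inhomogeneous optimal stopping games via Dirichlet form, arXiv preprint, April 2013.
22. J. Zabczyk, Stopping games for symmetric Markov processes, *Probab. Math. Statist.* 4 (1984).
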